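# Sharp limits on simultaneous $\mathcal H_2$ and $\mathcal H_\infty$ performance under a nested information constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In standard centralized output feedback, a single minimum-entropy controller is within a factor $\sqrt2$ of both the optimal $\mathcal H_2$ norm and the optimal $\mathcal H_\infty$ norm. No constant factor is possible when the plant and controller are $2\times2$ block-lower-triangular, even relative to the structured optima. For plants with an even number $d\ge4$ of controls and of measurements, the best factor that finite-dimensional linear time-invariant controllers can guarantee lies between $(\kappa d)^{1/4}$ and $(\kappa d)^{1/4}+2$, where $\kappa=0.1619\ldots$ is an explicit constant. Entropy minimization attains this factor up to an additive constant. For plants with $n$ states, the worst-case factor has order $n^{1/4}$. The worst-case $\mathcal H_2$ cost of each $\mathcal H_\infty$ tolerance is also determined, as a function of $d$, to within a factor of ten.

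## 1 Introduction

Minimum-entropy control is used to obtain good average performance while enforcing a worst-case bound. For a stable strictly proper $T$ with $\|T\|_\infty<\gamma$, the entropy is

$$
\mathcal I_\gamma(T):=\frac1{2\pi}\int_{-\infty}^{\infty}E_\gamma(T(j\omega))\,d\omega,\qquad E_\gamma(T):=-\gamma^2\log\det(I-\gamma^{-2}T^*T).
$$

Each singular value $\sigma$ contributes a term satisfying

$$
\sigma^2\le-\gamma^2\log(1-\sigma^2/\gamma^2)\le\frac{\sigma^2}{1-\sigma^2/\gamma^2},\tag{1}
$$

so entropy bounds the squared $\mathcal H_2$ norm from above. Without information constraints, little is lost by minimizing this bound. If $\gamma$ is $\alpha$ times the optimal $\mathcal H_\infty$ norm, then the resulting $\mathcal H_2$ norm is at most $\alpha/\sqrt{\alpha^2-1}$ times its own optimum, in every dimension. This estimate originates with Kaftal, Larson and Weiss [5], and Foias and Frazho [4] obtained it for the central solution of the commutant lifting problem.

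This paper concerns two players with nested information. The plant $\mathcal P$ maps $(w,u)$ to $(z,y)$, and the controller is

$$
\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}K_{11}&0\\K_{21}&K_{22}\end{bmatrix}\begin{bmatrix}y_1\\y_2\end{bmatrix}.\tag{2}
$$

A controller is *admissible* if it is proper, real-rational, internally stabilizing and of the form (2). Its order is unrestricted. Let $\mathcal A$ be the set of closed-loop maps $w\to z$ produced by admissible controllers, and let

$$
\gamma_\infty:=\inf_{T\in\mathcal A}\|T\|_\infty,\qquad\gamma_2:=\inf_{T\in\mathcal A}\|T\|_2 .
$$

**Simultaneous performance problem.** Given $\alpha>1$, put $\gamma=\alpha\gamma_\infty$. Determine how large the following three ratios can be.

**(Q1)** The $\mathcal H_2$ cost of the tolerance:
$$\beta(\alpha):=\inf\{\|T\|_2/\gamma_2:\ T\in\mathcal A,\ \|T\|_\infty<\gamma\}.$$

**(Q2)** The cost certified by entropy:
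$$\beta_{\rm me}(\alpha):=\inf\{\mathcal I_\gamma(T)^{1/2}/\gamma_2:\ T\in\mathcal A,\ \|T\|_\infty<\gamma\}.$$

**(Q3)** The best common factor:
$$\Lambda:=\inf_{T\in\mathcal A}\max\{\|T\|_\infty/\gamma_\infty,\ \|T\|_2/\gamma_2\}.$$

Lessard and Lall [9] solved the two-player $\mathcal H_2$ problem. Scherer [13] characterized $\gamma_\infty$ by linear matrix inequalities, for any number of nested players. Lessard [8] gave coupled Riccati equations for the controller that minimizes the entropy in (Q2). The $\mathcal H_2$ ratio of that controller lies between $\beta$ and $\beta_{\rm me}$.

The formulas of [8] closely parallel the centralized ones of [2], so one might expect the centralized performance guarantee to carry over too. It does not, and no other admissible controller can restore it.

Section 2 states the results and Section 3 relates them to earlier work. The plants behind the lower bounds are constructed in Section 4, and the proofs are completed in Section 5.

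**Notation.** Hardy spaces refer to the right half-plane, and $\mathcal{RH}_2$, $\mathcal{RH}_\infty$ are their real-rational subsets. The largest singular value is $\bar\sigma$ and the Frobenius norm is $\|\cdot\|_F$. For a function $g$ on the imaginary axis, $\langle g\rangle:=\frac1{2\pi}\int g(j\omega)\,d\omega$. Finally,

$$
f(x):=x-1-\log x,\qquad\kappa:=\max_{0<x\le1}xf(x)=0.1619\ldots
$$

The maximum is attained at the root $x_*=0.2031\ldots$ of $\log x=2x-2$.

## 2 Main result

The plant is

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,
$$

where $A$, $B_2$, $C_2$ are $2\times2$ block-lower-triangular and both diagonal blocks of $A$ are nonempty. The assumptions are those of [2, 8].

- **(A1)** $(A,B_i)$ is stabilizable and $(C_i,A)$ is detectable for $i=1,2$.
- **(A2)** $D_{12}^{\mathsf T}[\,C_1\ \ D_{12}\,]=[\,0\ \ I\,]$ and $D_{21}[\,B_1^{\mathsf T}\ \ D_{21}^{\mathsf T}\,]=[\,0\ \ I\,]$.

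Such a plant is called a *two-player plant* if, in addition, an admissible controller exists and $\gamma_2,\gamma_\infty>0$.

Part (i) of the first statement is the classical bound of [4, 5] in output-feedback form. It is included for reference.

**Proposition 1.** *Consider a two-player plant and let $\alpha>1$.*

*(i) If the constraint (2) is dropped from all definitions, then $\beta_{\rm me}(\alpha)^2\le\alpha^2/(\alpha^2-1)$ and $\Lambda\le\sqrt2$.*

*(ii) If the constraint is kept, but the centralized Kalman gain or LQR gain is block-lower-triangular, then $\beta_{\rm me}(\alpha)^2\le2\alpha^2/(\alpha^2-1)$ and $\Lambda\le\sqrt3$.*

In general there is no dimension-free bound.

**Theorem 2 (lower bounds).** *Let $d\ge4$ be even and let $\alpha>1$. Consider stable two-player plants in which each player has $d/2$ controls and $d/2$ measurements.*

*(a) For every $\varepsilon>0$ there is such a plant with*
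$$\beta(\alpha)\ge\frac{\sqrt{\kappa d}}{\alpha}-\varepsilon .$$

*(b) There is such a plant with $3d+4$ states and*
$$\beta(\alpha)\ge\frac16\sqrt{\frac{d-2}{\alpha^2-1}} .$$

**Theorem 3 (upper bounds).** *Consider a two-player plant with $n$ states, and let $d\ge\min\{\dim u,\dim y,2n\}$. Then*

$$
\beta_{\rm me}(\alpha)^2\le\frac{\alpha^2+d}{\alpha^2-1}\qquad(\alpha>1),\tag{3}
$$

$$
\beta(\alpha)\le1+\frac{\sqrt{\kappa d}}{\alpha-2}\qquad(\alpha>2),\tag{4}
$$

$$
\beta_{\rm me}(\alpha)^2\le\frac{1}{1-16/\alpha^2}\Big(1+\frac{\sqrt{\kappa d}}{\alpha-3}\Big)^2+4\alpha\qquad(\alpha>4).\tag{5}
$$

**Corollary 4.** *For even $d\ge4$, the supremum over two-player plants with $\dim u=\dim y=d$ satisfies*

$$
(\kappa d)^{1/4}\le\sup\Lambda\le(\kappa d)^{1/4}+2 .
$$

*As $d\to\infty$, a minimum-entropy controller at tolerance $\gamma=(\kappa d)^{1/4}\gamma_\infty$ has both norm ratios at most $(\kappa d)^{1/4}+O(1)$, uniformly over these plants. For $n\ge16$, the supremum over two-player plants with at most $n$ states satisfies*

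$$
\Big(\frac{n-15}{108}\Big)^{1/4}\le\sup\Lambda\le(2\kappa n)^{1/4}+2 .
$$

**Every tolerance.** The right side of (3) equals $1+(d+1)/(\alpha^2-1)$. Since $\beta\ge1$ and $d+1\le\frac52(d-2)$, this is at most $91\beta(\alpha)^2$ for the plant of Theorem 2(b). Hence $\sqrt{(\alpha^2+d)/(\alpha^2-1)}$ gives the worst case of both $\beta$ and $\beta_{\rm me}$ to within a factor of ten, for all $\alpha>1$ and all even $d\ge4$.

**Limiting behavior.** The experiments in [8] use $\gamma=2\gamma_\infty$. At this tolerance the centralized $\mathcal H_2$ ratio is at most $2/\sqrt3$. With two players and at most $n\ge16$ states, the ratio can be at least $\sqrt{n-15}/18$ for every controller that meets the tolerance. To guarantee a ratio of two, $\alpha\ge\sqrt{\kappa d}/2$ is necessary and $\alpha\ge\sqrt{(d+4)/3}$ is sufficient.

**Other information structures.** For $d\ge\min\{\dim u,\dim y\}$, the proof of Theorem 3 applies whenever the closed-loop maps have a Youla parameterization whose parameter is restricted to a sparsity pattern. This covers every quadratically invariant sparsity constraint on a stable plant [12]. Two nested players are therefore already the worst case for $\Lambda$ among these structures, up to an additive $2$.

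**Scope.** The lower bounds concern linear time-invariant controllers. The plants have large gains and closely spaced right-half-plane zeros, and no claim is made about typical plants. The order of the plants in Theorem 2(a) depends on $\varepsilon$. The leading constant is determined in terms of $d$, but not in terms of $n$.

## 3 Comparison with earlier work

Approximation from a subspace in two norms at once is studied in interpolation theory under the name $K$-closedness. Pisier [11] proved dimension-free results for matrix-valued analytic functions and for triangular matrices. Kislyakov and Xu [7] treated scalar functions that are analytic in two variables. Theorem 2 shows that no dimension-free result holds when analyticity and $2\times2$ block-triangularity are imposed together and arbitrary rational weights act on both sides. It does not address the unweighted triangular problem.

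Megretski [10] found a different obstruction in structured $\mathcal H_\infty$ control: an optimal solution need not be rational. The obstruction here occurs in a structure for which finite-dimensional synthesis is available [8, 9, 13], and it persists when optimality is relaxed by any fixed factor. I am not aware of earlier bounds on the worst case of (Q1)–(Q3) for nested systems.

Truncating a function with an outer multiplier, as in the proof of (4), is a standard device associated with Bourgain and Kislyakov; see [6]. The new points are its exact leading cost in this setting and the fact that a two-player plant can force that cost on every controller.

## 4 Worst-case plants

The plants have $d$ diagonal channels. Only the first is useful for attenuating the disturbance, but a bounded closed-loop gain forces all $d$ to act alike. Using all the channels then costs no more than using one in $\mathcal H_\infty$ norm, while it costs $\sqrt d$ times as much in $\mathcal H_2$ norm.

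**Construction.** Let $d=2p$. Fix scalar functions $a,b\in\mathcal{RH}_2$ and a number $c\in(0,1]$ such that

$$
a\ne0,\qquad c^2+\|b\|_\infty^2\le1 .
$$

Let $\Delta:=\operatorname{diag}(c,1,\dots,1)\in\mathbb R^{p\times p}$, and let $S$ have ones on the first subdiagonal and zeros elsewhere. For each integer $\nu\ge1$, choose two sets of points in one of two ways.

- *Short family:* $\Sigma_1=\{1\}$ and $\Sigma_2=\{1+1/\nu\}$.
- *Long family:* $\Sigma_1=\{1+\frac1{2i}:1\le i\le\nu\}$ and $\Sigma_2=\{1+\frac1{2i-1}:1\le i\le\nu\}$.

With products taken over $\lambda\in\Sigma_1\cup\Sigma_2$, define

$$
\chi(s):=\prod(s+\lambda),\qquad\theta(s):=\prod\frac{s-\lambda}{s+\lambda},\qquad g(s):=\frac{\Gamma\,\theta(s)}{s+1}.
$$

The gain $\Gamma=\Gamma_\nu>0$ is chosen below. By Lagrange interpolation there is a strictly proper $p\times p$ matrix $W$, with common denominator $\chi$, that equals $I$ on $\Sigma_1$ and $S$ on $\Sigma_2$. The plant $\mathcal P_\nu$ has $w=(w_0,v_1,v_2)$ and $z=(z_0,z_*,u_1,u_2)$, where

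$$
\begin{aligned}
z_0&=\nu\,\Delta W u_1+g\,u_2, & y_1&=g\,w_0+v_1,\\
z_*&=\theta a\,e_1^{\mathsf T}w_0+c^{-1}(b-a)\,e_1^{\mathsf T}u_1,\qquad & y_2&=-\nu\,W\Delta\,w_0+v_2 .
\end{aligned}\tag{6}
$$

Here $z_*$ is scalar, the other components of $w$, $z$, $u$, $y$ have dimension $p$, and $e_1$ is the first basis vector.

**Assumptions.** Let the first state block be a stable realization of $w_0\to y$. Let the second be a stable realization of $(w_0,u)\to(z_0,z_*)$. Then $A$ is block-diagonal and Hurwitz, the first block row of $B_2$ is zero, and the second block column of $C_2$ is zero. The triangular structure and (A1)–(A2) follow.

Since $y$ does not depend on $u$, the admissible controllers are exactly the stable ones of the form (2). The map $(v_1,v_2)\to u$ is the controller itself. So if $T$ tended to zero in either norm, the controller would too, and this would force $\theta a=0$. Hence $\gamma_2,\gamma_\infty>0$.

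In the short family, $w_0\to y$ has $p$ inputs and $u\to z_0$ has $p$ outputs. Both have the cubic common denominator $(s+1)\chi$, so each can be realized with $3p$ states.

**Lemma 5.** *The gains $\Gamma_\nu$ can be chosen so that*

$$
\gamma_2(\mathcal P_\nu)\le\|a\|_2,\qquad\limsup_{\nu\to\infty}\gamma_\infty(\mathcal P_\nu)\le1 .\tag{7}
$$

*Moreover, let $T_\nu$ be admissible closed-loop maps of $\mathcal P_\nu$ with $\limsup\|T_\nu\|_\infty\le\alpha$ and $J:=\liminf\|T_\nu\|_2<\infty$. Then there are scalar functions $\varphi_1,\dots,\varphi_d\in\mathcal H_2\cap\mathcal H_\infty$, real on the positive real axis, such that:*

1. *$\|(1-\varphi_1)a+\varphi_1b\|_\infty\le\alpha$, and $\|\varphi_i\|_\infty\le\alpha$ for $i\ge3$;*
2. *$c^2\|\varphi_1\|_2^2+c^2\|\varphi_2\|_2^2+\sum_{i\ge3}\|\varphi_i\|_2^2\le J^2$;*
3. *in the short family all the $\varphi_i$ agree at $s=1$, and in the long family they are identical.*

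*Proof.* For an admissible controller put $X:=\Gamma K_{11}/(s+1)$ and $Y:=\Gamma K_{22}/(s+1)$. Substituting (2) into (6) gives four blocks of the closed-loop map:

$$
\begin{aligned}
w_0\to u_1&:\quad\theta X,\\
v_2\to z_0&:\quad\theta Y,\\
w_0\to z_*&:\quad\theta\,e_1^{\mathsf T}\big(aI+c^{-1}(b-a)X\big),\\
w_0\to z_0&:\quad\theta\Big(\nu(\Delta WX-YW\Delta)+\frac{\Gamma^2\theta}{(s+1)^2}K_{21}\Big).
\end{aligned}\tag{8}
$$

The zero controller leaves only the entry $\theta a$. Since $|\theta|=1$ on the imaginary axis, this proves the first part of (7).

For the second part, let $\rho:=\nu/(s+\nu)$ and take $K_{11}=K_{22}=\Gamma^{-1}(s+1)\rho\Delta$ and $K_{21}=0$. Then $X=Y=\rho\Delta$, and the last block in (8) vanishes. For fixed $\nu$, all blocks not listed in (8) are $O(1/\Gamma)$ in $\mathcal H_\infty$. Choose $\Gamma_\nu$ so that their norms sum to at most $1/\nu$. What remains consists of the two blocks

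$$
\theta\rho\Delta\qquad\text{and}\qquad\theta\begin{bmatrix}\rho\Delta\\ \big(\rho b+(1-\rho)a\big)e_1^{\mathsf T}\end{bmatrix},
$$

which occupy disjoint rows and columns. The first has norm at most $1$. Because $c^2+\|b\|_\infty^2\le1$, the second has norm at most $1+\|(1-\rho)a\|_\infty\le1+\|sa\|_\infty/\nu$. This proves (7).

Now consider $T_\nu$, with corresponding $X_\nu,Y_\nu$. Removing the leading factor $\theta$ from a block in (8) leaves a stable function with the same norms. By the maximum principle, that function is bounded by $\|T_\nu\|_\infty$ throughout the right half-plane. At the zeros of $\theta$ the term containing $K_{21}$ vanishes, so

$$
\bar\sigma\big((\Delta WX_\nu-Y_\nu W\Delta)(\lambda)\big)\le\|T_\nu\|_\infty/\nu\qquad(\lambda\in\Sigma_1\cup\Sigma_2).\tag{9}
$$

By Montel's theorem there is a subsequence along which $\|T_\nu\|_2\to J$ and $X_\nu\to X$, $Y_\nu\to Y$ locally uniformly. The functions $X$, $Y$ and $a+c^{-1}(b-a)X_{11}$ are bounded by $\alpha$. Fatou's lemma on vertical lines gives $\|X\|_2^2+\|Y\|_2^2\le J^2$. Statements 1 and 2 follow with

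$$
\varphi_{2i-1}:=X_{ii}/\Delta_{ii},\qquad\varphi_{2i}:=Y_{ii}/\Delta_{ii}\qquad(1\le i\le p).
$$

For statement 3, observe that

$$
\begin{aligned}
(\Delta X-Y\Delta)_{ii}&=\Delta_{ii}^2(\varphi_{2i-1}-\varphi_{2i}),\\
(\Delta SX-YS\Delta)_{i+1,i}&=\Delta_{ii}\Delta_{i+1,i+1}(\varphi_{2i-1}-\varphi_{2i+2}).
\end{aligned}
$$

In the short family, (9) shows that both $\Delta X-Y\Delta$ and $\Delta SX-YS\Delta$ vanish at $s=1$. In the long family each vanishes on a sequence accumulating at $1$, and hence identically. The resulting equalities link all $d$ functions. ∎

## 5 Proofs

Both directions use the following lemma, which is the source of the constant $\kappa$.

**Lemma 6.**

*(i) If $h\in\mathcal{RH}_2$ is square and $(I+h)^{-1}\in\mathcal{RH}_\infty$, then $\langle\log|\det(I+h)|^2\rangle=\langle\operatorname{tr}(h+h^*)\rangle$.*

*(ii) If $\varphi\in\mathcal H_2\cap\mathcal H_\infty$ is scalar and $\psi=1-\varphi$, then $\langle f(|\psi|^2)\rangle\le\|\varphi\|_2^2$. Equality holds if $\psi,\psi^{-1}\in\mathcal{RH}_\infty$.*

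*Proof.* Suppose $G$ is analytic on the closed right half-plane and $G(s)=m/s+O(s^{-2})$ at infinity, with $m$ real. Contour integration gives $\langle2\operatorname{Re}G\rangle=m$. The functions $\operatorname{tr}h$ and $\log\det(I+h)$ have the same $m$, which proves (i). The equality case of (ii) follows from (i) with $h=-\varphi$ and the identity

$$
f(|\psi|^2)=|\varphi|^2-2\operatorname{Re}\varphi-\log|1-\varphi|^2 .
$$

For the inequality, integrate this identity against the Poisson kernel $P_\sigma(\omega)=\sigma/(\pi(\sigma^2+\omega^2))$. Jensen's inequality for $\log|\psi|$ gives, for large $\sigma$,

$$
\int P_\sigma f(|\psi|^2)\le\int P_\sigma|\varphi|^2-2\operatorname{Re}\varphi(\sigma)-\log|1-\varphi(\sigma)|^2=\int P_\sigma|\varphi|^2+O(|\varphi(\sigma)|^2).
$$

Multiply by $\sigma/2$ and let $\sigma\to\infty$. Then $\sigma P_\sigma/2$ increases to $1/(2\pi)$, and $\sigma|\varphi(\sigma)|^2\to0$ because $\varphi\in\mathcal H_2$. Since $f\ge0$, monotone convergence completes the proof. ∎

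### Proof of the lower bounds

For each $\nu$ choose an admissible $T_\nu$ with $\|T_\nu\|_\infty<\alpha\gamma_\infty(\mathcal P_\nu)$ whose $\mathcal H_2$ ratio is within $1/\nu$ of the value $\beta_\nu$ of (Q1) for $\mathcal P_\nu$. By (7),

$$
\limsup\|T_\nu\|_\infty\le\alpha,\qquad\liminf\beta_\nu\ge J/\|a\|_2,\quad\text{where }J=\liminf\|T_\nu\|_2 .\tag{10}
$$

If $J=\infty$ there is nothing to prove. Otherwise Lemma 5 applies.

**Theorem 2(a).** Use the long family with $c=1$ and $b=0$. Let $a$ be the scaled Butterworth filter of order $k$ with

$$
|a(j\omega)|^2=\frac{\alpha^2}{x_*(1+\omega^{2k})}.
$$

Lemma 5 gives a single function $\varphi$ with $d\|\varphi\|_2^2\le J^2$ and $|1-\varphi(j\omega)|^2\le x_*(1+\omega^{2k})$ almost everywhere. The function $f$ is nonnegative, and it decreases on $(0,1]$ to $f(1)=0$. Lemma 6(ii) and (10) therefore give

$$
\liminf\beta_\nu^2\ge\frac{d\,x_*}{\alpha^2}\cdot\frac{\int f\big(\min\{1,\,x_*(1+\omega^{2k})\}\big)\,d\omega}{\int(1+\omega^{2k})^{-1}\,d\omega}.
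$$

As $k\to\infty$, the two integrals tend to $2f(x_*)$ and $2$, so the right side tends to $\kappa d/\alpha^2$. Choose $k$ large and then $\nu$ large. ∎

**Theorem 2(b).** Use the short family with $0<c<1$ and

$$
a=\frac{4\alpha}{s+1},\qquad b=\frac{\sqrt{1-c^2}}{1+cs}.
$$

The scalar output $z_*$ has the quartic common denominator $(s+1)(1+cs)\chi$. The plant thus has a realization with $6p+4=3d+4$ states. Also $a(1)=2\alpha$ and $\|a\|_2^2=8\alpha^2$.

Evaluating statement 1 of Lemma 5 at $s=1$ gives $\varphi_1(1)\ge\alpha/(2\alpha-b(1))$. Fix $i\ge3$ and put $F:=\varphi_i/\alpha$. This function maps the half-plane into the open unit disk, and statement 3 gives

$$
\frac{1+F(1)}{1-F(1)}\ge1+r,\qquad r:=\frac{2}{2\alpha-1-b(1)} .
$$

Harnack's inequality for the positive harmonic function $\operatorname{Re}\frac{1+F}{1-F}$ shows that $\frac{1+F(\sigma)}{1-F(\sigma)}\ge\frac{1+r}{\sigma}$ for $\sigma\ge1$. At $\sigma=1+r/4$ this reads $F(\sigma)\ge3r/(5r+8)$. The point-evaluation bound in $\mathcal H_2$ now yields

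$$
\|F\|_2^2\ge2\sigma F(\sigma)^2\ge\frac{9r^2(r+4)}{2(5r+8)^2}\ge\frac9{32}\cdot\frac{r^2}{2r+1},
$$

where the last step uses $16(r+4)(2r+1)\ge(5r+8)^2$. Summing over $i\ge3$ and using (10),

$$
\liminf\beta_\nu^2\ge\frac9{256}\,(d-2)\,\frac{r^2}{2r+1}.
$$

As $c\to0$, $r\to1/(\alpha-1)$ and $r^2/(2r+1)\to1/(\alpha^2-1)$. Since $9/256>1/36$, it suffices to choose $c$ small and then $\nu$ large. ∎

### Proof of the upper bounds

The structured Youla parameterization [9, 14] states that

$$
\mathcal A=\{T_1+T_2QT_3:\ Q\in\mathcal{RH}_\infty\text{ block-lower-triangular}\},\tag{11}
$$

where the $T_i$ are fixed elements of $\mathcal{RH}_\infty$ and $Q$ has the size of the controller. Consequently $\psi U+(1-\psi)V\in\mathcal A$ whenever $U,V\in\mathcal A$ and $\psi\in\mathcal{RH}_\infty$ is scalar.

Choose $U,V\in\mathcal A$ with $\|U\|_2$ close to $\gamma_2$ and $\mu:=\|V\|_\infty$ close to $\gamma_\infty$. In particular, $U$ is strictly proper and $\mu<\gamma$.

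By (11), $V-U$ has rank at most $\min\{\dim u,\dim y\}$. Its rank can also be assumed to be at most $2n$. To see this, let $P=\operatorname{diag}(P_1,P_2)$, where $P_i$ projects orthogonally onto the row space of the $i$th block column of $B_2$. Since $B_2P=B_2$, replacing a controller $K$ by $PK$ leaves the closed-loop state equations unchanged. By (A2) it increases neither closed-loop norm. After this replacement $u$ lies in the range of $P$, whose dimension is at most $2n$.

Let $\Pi(\omega)$ be the orthogonal projector onto the range of $(V-U)(j\omega)^*$. Outside a finite set its entries are bounded rational functions of $\omega$. On that finite set, redefine it by continuity. Then

$$
(V-U)\Pi=V-U,\qquad\operatorname{rank}\Pi\le d,\qquad\Pi(-\omega)=\overline{\Pi(\omega)} .
$$

The next lemma is applied at each frequency.

**Lemma 7.** *Let $U,V$ be complex matrices with $\bar\sigma(V)\le\mu<\gamma$, and put $\delta:=\gamma^2-\mu^2$. Let $\Pi$ be an orthogonal projector with $(V-U)\Pi=V-U$. Suppose $h=\Pi h\Pi$ and $h+h^*\ge\Pi U^*U\Pi/\delta$. Then $T:=U+(V-U)h(I+h)^{-1}$ satisfies $\bar\sigma(T)<\gamma$ and*

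$$
E_\gamma(T)\le\frac{\gamma^2}{\delta}\|U(I-\Pi)\|_F^2+\gamma^2\log|\det(I+h)|^2 .\tag{12}
$$

*If $h=\eta\Pi$ for a scalar $\eta$ with $2\operatorname{Re}\eta=\|U\Pi\|_F^2/\delta$, then the last term may be replaced by $(\gamma^2+\mu^2\operatorname{rank}\Pi)\log|1+\eta|^2$.*

*Proof.* In an orthonormal basis adapted to $\Pi$, write $U=[\,U_0\ \ N\,]$, $V=[\,V_0\ \ N\,]$ and $T=[\,T_0\ \ N\,]$, and restrict $h$ to the range of $\Pi$. Put $\Phi:=h+h^*$ and $\psi:=(I+h)^{-1}$. Since $U_0^*U_0\le\delta\Phi$, there is a matrix $\Omega$ with $U_0=\Omega\Phi^{1/2}$ and $\Omega\Omega^*\le\delta I$. Define

$$
Z:=(\gamma^2I-NN^*)^{-1/2},\qquad L:=Z\,[\,\Omega\ \ V_0\,],\qquad R:=\begin{bmatrix}\Phi^{1/2}\\h\end{bmatrix}\psi .
$$

Then $ZT_0=LR$ and $R^*R=I-\psi^*\psi<I$. Also $LL^*\le I$, because $V_0V_0^*\le\mu^2I-NN^*$. Hence

$$
\gamma^2I-TT^*=Z^{-1}(I-LRR^*L^*)Z^{-1}>0,
$$

and

$$
E_\gamma(T)=E_\gamma(N)-\gamma^2\log\det(I-R^*L^*LR).
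$$

By (1), $E_\gamma(N)\le\gamma^2\|N\|_F^2/\delta$. Since $I-R^*L^*LR\ge\psi^*\psi$, inequality (12) follows.

In the scalar case $R^*R=tI$ with $t=1-|1+\eta|^{-2}$. The eigenvalues of $R^*L^*LR$ can therefore be written $t\lambda_i$, with $0\le\lambda_i\le1$ and $\sum\lambda_i\le\|L\|_F^2$. By convexity, $-\log(1-t\lambda_i)\le\lambda_i\log|1+\eta|^2$.

It remains to bound $\|L\|_F^2$. Here $\Omega$ can be chosen with $\|\Omega\|_F^2\le\delta$, and $Z^2\le I/\delta$, so $\|Z\Omega\|_F^2\le1$. Moreover $V_0V_0^*\le(\mu^2/\gamma^2)Z^{-2}$, and $V_0$ has $\operatorname{rank}\Pi$ columns. Thus $\|L\|_F^2\le1+(\mu^2/\gamma^2)\operatorname{rank}\Pi$. ∎

**Inequality (3).** The function $\|U\Pi\|_F^2$ is even, rational and bounded in $\omega$, and it vanishes at infinity. Partial fractions give $\eta\in\mathcal{RH}_2$ with $2\operatorname{Re}\eta=\|U\Pi\|_F^2/\delta$ on the axis. Then $\operatorname{Re}\eta\ge0$ in the half-plane, so $(1+\eta)^{-1}$ is stable and

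$$
T:=\frac{U+\eta V}{1+\eta}\in\mathcal A .
$$

This map is strictly proper, so Lemma 7 gives $\|T\|_\infty<\gamma$. Integrating the scalar form of (12) and using Lemma 6(i),

$$
\mathcal I_\gamma(T)\le\frac{\gamma^2}{\delta}\big\langle\|U(I-\Pi)\|_F^2\big\rangle+\frac{\gamma^2+d\mu^2}{\delta}\big\langle\|U\Pi\|_F^2\big\rangle\le\frac{\gamma^2+d\mu^2}{\gamma^2-\mu^2}\,\|U\|_2^2 .
$$

Let $\mu\to\gamma_\infty$ and $\|U\|_2\to\gamma_2$. ∎

**Inequality (4).** Fix $0<\tau<\alpha-2$ and $\varepsilon>0$. The function $t(\omega):=\|U(j\omega)\|_F^2/(\tau\mu)^2$ takes values in a bounded interval $[0,\bar t\,]$. By the Weierstrass theorem, there is a real polynomial $q_0$ that exceeds the continuous function $1-1/\max\{1,t\}$ by between $0$ and $\varepsilon$ on this interval. Then $q(t):=1+tq_0(t)$ satisfies

$$
\max\{1,t\}\le q(t)\le\max\{1,t\}+\varepsilon t .
$$

The definition of $\kappa$ gives $f(1/\max\{1,t\})\le\kappa t$. The derivative of $q\mapsto f(1/q)$ lies in $[0,1]$ for $q\ge1$. Therefore $f(1/q(t))\le(\kappa+\varepsilon)t$.

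Scalar spectral factorization gives $\psi$ with $\psi,\psi^{-1}\in\mathcal{RH}_\infty$, $\psi(\infty)=1$ and $|\psi(j\omega)|^2=1/q(t(\omega))$. By construction and Lemma 6(ii),

$$
|\psi|\le1,\qquad|\psi|\,\|U\|_F\le\tau\mu,\qquad\|1-\psi\|_2^2\le\frac{(\kappa+\varepsilon)\|U\|_2^2}{\tau^2\mu^2}.
$$

Put $T:=\psi U+(1-\psi)V\in\mathcal A$. Then $\|T\|_\infty\le(\tau+2)\mu$, which is less than $\gamma$ when $\mu$ is close to $\gamma_\infty$. Also

$$
T=\big(U(I-\Pi)+\psi U\Pi\big)+(1-\psi)V\Pi .
$$

The first term has Frobenius norm at most $\|U\|_F$, and $\|V\Pi\|_F\le\mu\sqrt d$. Hence

$$
\|T\|_2\le\Big(1+\frac{\sqrt{(\kappa+\varepsilon)d}}{\tau}\Big)\|U\|_2 .\tag{13}
$$

Let $\varepsilon\to0$, $\|U\|_2\to\gamma_2$ and $\tau\to\alpha-2$. ∎

**Inequality (5).** Use the same $T$ with $\tau=\alpha-3$. At each frequency Weyl's inequality gives $\sigma_i(T)\le\sigma_i(U)+2\mu$. So for each $i$, either $\sigma_i(T)\le4\mu$ or $\sigma_i(T)\le2\sigma_i(U)$. Applying (1) to the two groups, for $\mu$ close to $\gamma_\infty$, gives

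$$
\mathcal I_\gamma(T)\le\frac{\|T\|_2^2}{1-16\mu^2/\gamma^2}+\frac{4\|U\|_2^2}{1-(\alpha-1)^2\mu^2/\gamma^2}.
$$

Insert (13), let $\varepsilon\to0$, $\mu\to\gamma_\infty$ and $\|U\|_2\to\gamma_2$, and use $4\alpha^2/(2\alpha-1)\le4\alpha$. ∎

### Proof of Proposition 1 and Corollary 4

The definitions give $\Lambda\le\max\{\alpha,\beta(\alpha)\}$. They also give $\Lambda\ge\alpha$ whenever $\beta(\alpha)\ge\alpha$.

**Proposition 1.** Without the constraint, (11) holds with $Q$ unstructured. If the observer gain in the parameterization is the Kalman gain, then $T_3T_3^*=I$ on the axis [2, 15]. Let $Q_U,Q_V$ be the parameters of $U,V$. Choose $h_0\in\mathcal{RH}_2$ with

$$
h_0+h_0^*=\Psi:=T_3U^*UT_3^*/\delta .
$$

Since $\Psi\ge0$, the inverse $(I+h_0)^{-1}$ is stable. Apply Lemma 7 with $\Pi=T_3^*T_3$ and $h=T_3^*h_0T_3$. The resulting $T$ is the closed-loop map with parameter $Q_U+(Q_V-Q_U)h_0(I+h_0)^{-1}$. By (12) and Lemma 6(i), $\mathcal I_\gamma(T)\le\gamma^2\|U\|_2^2/\delta$. This proves (i), where $\alpha=\sqrt2$ gives the bound on $\Lambda$.

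For (ii), suppose the Kalman gain $L_2$ is block-lower-triangular. Let $L_d$ be the block-diagonal observer gain used for (11) in [9]. The two corresponding versions of $T_3$ differ by the left factor

$$
I+C_2(sI-A-L_dC_2)^{-1}(L_d-L_2).
$$

This factor and its inverse are stable and block-lower-triangular, so it can be absorbed into $Q$. Thus (11) holds with $T_3T_3^*=I$.

Now take $h_0$ block-diagonal, with $h_0+h_0^*$ equal to twice the block-diagonal part of $\Psi$. This matrix dominates $\Psi$, and the new parameter is block-lower-triangular. The entropy bound at most doubles, and $\alpha=\sqrt3$ gives the bound on $\Lambda$. The case of the LQR gain follows by transposing the plant and reversing the order of the players. ∎

**Corollary 4.** If $1<\alpha<(\kappa d)^{1/4}$, Theorem 2(a) supplies a plant with $\beta(\alpha)\ge\alpha$. Together with $\Lambda\ge1$, this proves the lower bound in $d$. Taking $\alpha=(\kappa d)^{1/4}+2$ in (4) proves the upper bound in $d$, and $d=2n$ gives the upper bound in $n$. At $\alpha=(\kappa d)^{1/4}$ the right side of (5) is $\alpha^2+O(\alpha)$, which proves the statement about minimum entropy.

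Finally, given $n\ge16$, let $d$ be the largest even integer with $3d+4\le n$. Then $d-2\ge(n-15)/3$, and Theorem 2(b) gives a plant with $\beta(\alpha)^2\ge(n-15)/(108(\alpha^2-1))$. Take $\alpha=((n-15)/108)^{1/4}$ if this exceeds $1$. Otherwise the claim follows from $\Lambda\ge1$. ∎

## References

For background on minimum-entropy control and on $\mathcal H_2$ estimates for central solutions, see [1, 3].

[1] D. Mustafa and K. Glover. *Minimum Entropy $H_\infty$ Control.* Springer, 1990.

[2] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis. State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems. *IEEE Trans. Automat. Control* 34, 1989.

[3] C. Foias, A. E. Frazho, I. Gohberg and M. A. Kaashoek. *Metric Constrained Interpolation, Commutant Lifting and Systems.* Birkhäuser, 1998.

[4] C. Foias and A. E. Frazho. Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization. *SIAM J. Math. Anal.* 23, 1992.

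[5] V. Kaftal, D. Larson and G. Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *J. Funct. Anal.* 107, 1992.

[6] S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.* 13, 1999.

[7] S. V. Kislyakov and Q. Xu. Real interpolation and singular integrals. *St. Petersburg Math. J.* 8, 1997.

[8] L. Lessard. State-space solution to a minimum-entropy $\mathcal H_\infty$-optimal control problem with a nested information constraint. arXiv:1403.5020, 2014.

[9] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. arXiv:1303.3644, 2013.

[10] A. Megretski. H-infinity optimal decentralized matching model is not always rational. arXiv:1305.5856, 2013.

[11] G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations, I. *Pacific J. Math.* 155, 1992.

[12] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control* 51, 2006.

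[13] C. W. Scherer. Structured $H_\infty$-optimal control for nested interconnections: a state-space solution. arXiv:1305.1746, 2013.

[14] P. G. Voulgaris. Control of nested systems. *Proc. American Control Conference*, 2000.

[15] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control.* Prentice Hall, 1996.
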